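# A Perceptron Yields Better Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching must be chosen in an $n$-node graph whose random edge weights are known only through a predictor $\gamma$. Colini Baldeschi et al. (2025) adjust $\gamma$, without increasing its mean square error, so that the max-weight matching on the new predictions competes with every rule in a finite class $\mathcal C$. Their proof repeatedly audits and repairs a multicalibration condition. We give a direct proof: select the empirically best rule, and take perceptron steps toward it until the solver catches up. The steps read no data, so one union bound on one sample is the entire statistical analysis. For precision $\varepsilon$, this also lowers the sample complexity from $\tilde O(n^{3.5}\varepsilon^{-3}\log|\mathcal C|)$ to $\tilde O(n^{2}\varepsilon^{-2}\log|\mathcal C|)$. The two inequalities in the proof also recover the original theorems, multicalibration included.

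## 1 Introduction

An exact solver is only as good as the weights it receives. When these come from a learned model, a hand-written rule can beat the solver by compensating for the model's mistakes. Colini Baldeschi et al. (2025) show that the advantage of any finite family of such rules can be absorbed into the model. Their result has two parts. Their Theorem 3.1 says that a suitably multicalibrated predictor makes the solver competitive with every rule. Their Theorem 3.3 bounds the iterations and samples needed to learn a competitive predictor.

A small example suggests a shorter route. Two actions have values $(1/2,1)$ and predicted values $(1/2,0)$. The solver takes the first action and loses to the rule that always takes the second. Now move the prediction in the direction $(-1,1)$, which is the rule's choice minus the solver's. At $(1/4,1/4)$ the solver is about to switch, and the squared error has fallen from $1$ to $5/8$. Both predictions are now biased, but this does not hurt the decision. Moreover, the direction was computed without the true values. We need them only to decide which rule to follow and when to stop.

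### 1.1 Our Results

We show that this procedure works in general (Theorem 3.2). It meets the three guarantees of the original learning theorem, on iterations, samples and matching value, under the same hypotheses. Like the original algorithm, it returns a deterministic predictor and lowers the mean square error at every update.

The original proof introduces $|\mathcal C|+1$ calibration tests and specifies an auditing routine that finds a violated test and its sign. It then implements that routine statistically, and finally converts calibration into matching value. Each update depends on the data, so each round needs either a fresh sample or a generalization theorem from adaptive data analysis (Bassily et al., 2021).

Our proof keeps the squared-error potential and needs none of these steps. The output depends on the sample only through *one rule and one stopping time*, and we take a union bound over those pairs.

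The saving shows in the sample complexity. Let $r$ bound the initial mean square error, and put $\rho=nr/\varepsilon^2$. Selecting the best rule already takes about $n^2\varepsilon^{-2}\log|\mathcal C|$ samples. The three analyses multiply this by the following factors.

| Analysis | Statistical tool | Factor |
|---|---|---|
| Original Theorem 3.3 | a fresh audit in every round | $\tilde O(\rho)$ |
| Original refinement | differential privacy | $\tilde O(\sqrt\rho)$ |
| Theorem 3.2 below | one union bound | $O(\log(2+\rho))$ |

We also prove both original statements about multicalibration (Theorems 3.1 and 3.3 below). Those two proofs condense known arguments. The new route is Theorem 3.2.

**Beyond Matching.** The only property of matchings we use is that they have at most $n/2$ edges. Section 4 gives the consequences for other linear problems.

### 1.2 Related Work

Multicalibration and its squared-error potential are due to Hébert-Johnson et al. (2018), and the weighted version to Gopalan et al. (2022). Inequality (2) below is the loss outcome indistinguishability argument of Gopalan et al. (2023), whose test also compares a benchmark's action with the predictor's best response. Noarov et al. (2023) and Globus-Harris et al. (2024) use related unbiasedness conditions for linear optimization. Counting the predictors that boosting can reach, as we do in Theorem 3.3, is standard (see Roth, 2022).

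Our update is the structured perceptron step of Collins (2002). The closest analysis is that of Bärmann et al. (2018), who use this step in online inverse optimization to match an observed expert under an unknown objective. We run it separately at each context, starting from $\gamma(x)$, with a rule from $\mathcal C$ as the expert. Our contribution is the observation that this trajectory is independent of the data, and that stopping it early proves the matching guarantee while improving the predictor.

In the related setting of omniprediction, one predictor must serve many losses. Rates of order $\varepsilon^{-2}$ are known for binary outcomes (Okoroafor et al., 2025; see Noarov and Roth, 2026, for deterministic predictors), but fail for multi-class outcomes with all Lipschitz losses (Rivkin et al., 2026). Casacuberta et al. (2026) show that an omnipredictor need not be unbiased, in line with the example above.

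## 2 Preliminaries

**Matchings.** The graph is complete, with $n\ge2$ nodes and $m=\binom n2$ edges. A matching has at most $n/2\le\sqrt m$ edges, and we identify it with its incidence vector. Pairs $(x,y)\in\mathcal X\times[0,1]^m$ of contexts and edge weights are drawn from an unknown distribution $\mathcal D$. We write $\mu(x)=\mathbb E[y\mid x]$. All maps are assumed measurable. For bounded $f,g:\mathcal X\to\mathbb R^m$, let
$$\langle f,g\rangle=\mathbb E[f(x)\cdot g(x)],\qquad \|f\|^2=\langle f,f\rangle .$$

A *predictor* is a map $f:\mathcal X\to[0,1]^m$, and its mean square error is $\phi(f)=\|f-\mu\|^2$. A *policy* $a$ maps contexts to matchings, and its value is $U(a)=\mathbb E[a(x)\cdot y]=\langle a,\mu\rangle$.

We are given an arbitrary predictor $\gamma$ and a finite nonempty class $\mathcal C$ of matching algorithms. Two kinds of policies arise:

- $a_c(x)$ is the matching that $c\in\mathcal C$ returns on the weights $\gamma(x)$;
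- $b_f(x)$ is the max-weight matching for the weights $f(x)$, under any fixed tie-breaking rule.

The goal is a predictor $\hat\gamma$ such that
$$\max_{c\in\mathcal C}U(a_c)\le U(b_{\hat\gamma})+\varepsilon. \tag{1}$$

**Multicalibration.** For the weight class $\mathcal W$ of Colini Baldeschi et al., the definition reads as follows.

**Definition 2.1.** A predictor $f$ is *$(\mathcal W,\alpha)$-multicalibrated* if $|\langle g,\mu-f\rangle|\le\alpha\sqrt m$ for every $g\in\{a_c:c\in\mathcal C\}\cup\{b_f\}$.

**Concentration.** The only outside result we use is the inequality of Hoeffding (1963). The average of $N$ i.i.d. variables taking values in an interval of length $L$ differs from its mean by more than $\theta$ with probability at most $2e^{-2N\theta^2/L^2}$.

## 3 Learning Matchings with Perceptron Steps

### 3.1 Optimization Guarantees

We need two inequalities. First, $b_f$ is optimal for $f$, so $\langle a-b_f,f\rangle\le0$ for every policy $a$. Hence
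$$U(a)-U(b_f)\le\langle a-b_f,\ \mu-f\rangle. \tag{2}$$

**Theorem 3.1** (Colini Baldeschi et al., Theorem 3.1). *Let $\varepsilon\in(0,1)$ and $\alpha=\varepsilon/(2\sqrt m)$. Every $(\mathcal W,\alpha)$-multicalibrated predictor $\hat\gamma$ satisfies (1).*

*Proof.* For $a=a_c$ and $f=\hat\gamma$, the right side of (2) is at most $2\alpha\sqrt m=\varepsilon$. ∎

Second, let $\operatorname{proj}$ clip each coordinate to $[0,1]$. Clipping never increases the distance to $\mu$. So if $\|g\|^2\le s$ and $\langle g,\mu-f\rangle\ge\theta>0$, expanding the square gives
$$\phi\Big(\operatorname{proj}\big(f+\tfrac\theta s g\big)\Big)\le\phi(f)-\tfrac{2\theta}{s}\langle g,\mu-f\rangle+\tfrac{\theta^2}{s^2}\|g\|^2\le\phi(f)-\tfrac{\theta^2}{s}. \tag{3}$$

Together, (2) and (3) say that whenever a policy $a$ beats the solver, a step along $a-b_f$ improves the predictor. There is no need to search for a direction.

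### 3.2 Iterative Perceptron Algorithm

Given i.i.d. samples $(x^j,y^j)_{j=1}^N$, let $\hat U(a)=\frac1N\sum_j a(x^j)\cdot y^j$.

> **Algorithm 1**
>
> 1. Set $\theta=\varepsilon/5$ and $f=\gamma$.
> 2. Choose $\hat c\in\mathcal C$ maximizing $\hat U(a_c)$.
> 3. While $\hat U(a_{\hat c})-\hat U(b_f)>3\theta$, set $f\leftarrow\operatorname{proj}\big(f+\frac\theta n(a_{\hat c}-b_f)\big)$.
> 4. Return $\hat\gamma=f$.

The output is stored as the pair $(\hat c,t)$, where $t$ is the number of updates. To evaluate it at a new context $x$, compute $\gamma(x)$ and $a_{\hat c}(x)$, then replay the $t$ updates with one solver call each.

### 3.3 Analysis of Algorithm 1

**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,1)$ and $\phi(\gamma)\le r$. Put $T=\lfloor25nr/\varepsilon^2\rfloor$, and suppose that*
$$N\ge\frac{4n^2}{\varepsilon^2}\ln\frac{2|\mathcal C|(T+2)}{\delta}.$$
*With probability at least $1-\delta$:*

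- *Algorithm 1 stops after at most $T$ updates;*
- *every update lowers the mean square error by at least $\varepsilon^2/(25n)$;*
- *the output $\hat\gamma$ satisfies (1).*

*Proof.* For each $c\in\mathcal C$, consider the predictors $f$ obtained from $\gamma$ by $0,1,\dots,T$ updates toward $a_c$. They do not depend on the sample. Their policies $b_f$, together with the policies $a_c$, form a fixed list of at most $|\mathcal C|(T+2)$ policies, each with reward in $[0,n/2]$. By Hoeffding's inequality, $|\hat U-U|\le\theta$ on the whole list, except with probability at most $2|\mathcal C|(T+2)e^{-8N\theta^2/n^2}\le\delta$. Assume that these estimates hold.

If one of the first $T+1$ passes through line 3 makes an update, then $U(a_{\hat c})-U(b_f)>\theta$. By (2), we may apply (3) with $g=a_{\hat c}-b_f$ and $s=n$, since two matchings differ in at most $n$ edges. The update therefore lowers $\phi$ by at least $\theta^2/n$. As $\phi\ge0$ and $(T+1)\theta^2/n>r$, there are at most $T$ updates.

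In particular $b_{\hat\gamma}$ is on the list, and for every $c\in\mathcal C$,
$$U(a_c)\le\hat U(a_{\hat c})+\theta\le\hat U(b_{\hat\gamma})+4\theta\le U(b_{\hat\gamma})+5\theta=U(b_{\hat\gamma})+\varepsilon.\qquad∎$$

**Discussion of the sample complexity.** With $\alpha=\varepsilon/(2\sqrt m)$, we have $T=O(r/(n\alpha^2))$, which is the original iteration bound.

To compare sample sizes, recall that $\rho=nr/\varepsilon^2$. If $\rho\le1/2$, no samples are needed. Indeed, Cauchy–Schwarz gives $|\langle a,\mu-\gamma\rangle|\le\sqrt{nr/2}\le\varepsilon/2$ for every policy $a$, so $\gamma$ is already multicalibrated. If $\rho>1/2$, Theorem 3.2 uses $O\big(n^2\varepsilon^{-2}\log((2+\rho)|\mathcal C|/\delta)\big)$ samples. This is at most
$$O\Big(\frac{rn^3}{\varepsilon^4}\log\frac{2|\mathcal C|}{\delta}\Big), \tag{4}$$
which is within the original bound.[^1] Since $r=m$ is always valid, $O\big(n^2\varepsilon^{-2}\log(n|\mathcal C|/(\varepsilon\delta))\big)$ samples suffice for every $\gamma$.

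The second item of the theorem matters. Guarantee (1) alone could be met by "predicting" the incidence vector $a_{\hat c}(x)$, which discards the weight estimates. Colini Baldeschi et al. accept a larger sample than rule selection requires in order to improve those estimates and keep a fixed solver. Theorem 3.2 obtains both benefits at only a logarithmic cost.

[^1]: The logarithm printed in the original statement is $\log(nr|\mathcal C|/(\varepsilon\delta))$, which dominates the one in (4) when $nr\ge2\varepsilon$. For smaller $r$ it can be negative, so we compare with the logarithm derived in the original proof, $\log(4(|\mathcal C|+1)\sqrt m\,r/(\varepsilon^2\delta))$. This dominates the one in (4), up to a constant factor, for all $\rho>1/2$.

### 3.4 Recovering Multicalibration

If multicalibration is wanted for its own sake, the same argument applies to the original boosting algorithm. The only change is that each update now involves a choice, so the list in the union bound is longer.

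Let $\alpha=\varepsilon/(2\sqrt m)$ and start from $f=\gamma$. While one of the $K=2|\mathcal C|+2$ directions $g\in\{\pm a_c:c\in\mathcal C\}\cup\{\pm b_f\}$ satisfies
$$\frac1N\sum_j g(x^j)\cdot\big(y^j-f(x^j)\big)>\frac{3\varepsilon}8, \tag{5}$$
set $f\leftarrow\operatorname{proj}(f+\frac\alpha2 g)$. This is the algorithm WeightedMC of Colini Baldeschi et al., with every audit performed by (5) on the same sample.

**Theorem 3.3** (cf. Colini Baldeschi et al., Theorem 3.3). *Let $\varepsilon,\delta\in(0,1)$ and $\phi(\gamma)\le r$. Put $T=\lfloor16\sqrt m\,r/\varepsilon^2\rfloor=O(r/(n\alpha^2))$, and suppose that $N\ge32n^2\varepsilon^{-2}\ln(4K^{T+1}/\delta)$. With probability at least $1-\delta$, boosting stops after at most $T$ updates, and its output is $(\mathcal W,\alpha)$-multicalibrated and satisfies (1).*

*Proof.* Consider all pairs $(f,g)$ where $f$ is reachable from $\gamma$ by at most $T$ steps in any of the $K$ directions, and $g$ is a direction at $f$. This is a fixed list of at most $K+\dots+K^{T+1}\le2K^{T+1}$ pairs. By Hoeffding's inequality with $L=n$, with probability at least $1-\delta$ the average in (5) is within $\varepsilon/8$ of $\langle g,\mu-f\rangle$ for every pair.

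Any of the first $T+1$ updates then has $\langle g,\mu-f\rangle>\varepsilon/4$. By (3) with $\theta=\varepsilon/4$ and $s=\sqrt m$, so that $\theta/s=\alpha/2$, it lowers $\phi$ by at least $\varepsilon^2/(16\sqrt m)$. Hence there are at most $T$ updates. At termination every direction has $\langle g,\mu-f\rangle\le\varepsilon/2=\alpha\sqrt m$, and Theorem 3.1 applies. ∎

In the nontrivial case $\rho>1/2$, the required sample size is again within (4).

## 4 Other Models

Suppose the feasible solutions are subsets of an $m$-element set, each of size at most $k$, and that an exact linear optimizer is available. Algorithm 1, Theorem 3.2 and its proof hold with $n$ replaced by $2k$.

**Finding the best action.** Here $k=1$, so $O\big(\varepsilon^{-2}\log(2m|\mathcal C|/(\varepsilon\delta))\big)$ samples suffice. The dependence on the number of actions is logarithmic, where the original bound has a factor $\sqrt m$.

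**Learning with Rejection.** This is the three-action case in which two predicted values sum to one and the third is fixed. Inequality (3) holds for Euclidean projection onto any closed convex set containing the values of $\mu$. We can therefore preserve these constraints, using $O\big(\varepsilon^{-2}\log(2|\mathcal C|/(\varepsilon\delta))\big)$ samples.

**Max-Weight Base.** For a matroid of rank $k$, the solver is the greedy algorithm, and $O\big(k^2\varepsilon^{-2}\log(2m|\mathcal C|/(\varepsilon\delta))\big)$ samples suffice.

## 5 Limitations

The output of Algorithm 1 need not be multicalibrated, so the $\varepsilon^{-2}$ rate covers matching value and mean square error only. For a multicalibrated output we prove the bound of the original Theorem 3.3. We do not reprove the $\varepsilon^{-3}$ refinement discussed after that theorem for such an output. The original Theorem 3.1 already had a short proof, and ours shortens it without changing its idea. Finally, as with boosting, evaluating the new predictor requires replaying its updates.
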